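\documentclass[10pt]{article}
\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{obs}[teo]{Remark}
\newenvironment{dem}[1][]{\par\noindent{\it Proof#1:}\ }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}{\mathbf{Av}}
\newcommand{\be}{\mathbf{E}}
\newcommand{\bp}{\mathbf{P}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\tr}{\mathrm{Tr}\,}
\newcommand{\ssn}{\Sigma_N}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\msc}{\mu_{\rm sc}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lla}{\langle}
\newcommand{\rra}{\rangle}

\begin{document}

\thispagestyle{empty}
\begin{center}
{\Large\bf Sharp moderate deviations}\\
{\Large\bf for the SK model at high temperature}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
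\end{center}

\begin{abstract}
We consider the Sherrington-Kirkpatrick model with Gaussian couplings, no external field and a fixed inverse temperature $0<\beta<1$. We find the logarithmic asymptotics of both tails of $\log(Z_N/\be Z_N)$ at all levels $1\ll x\ll N$. The lower tail is Gaussian in this whole range. The upper tail is Gaussian up to an explicit multiple of $\sqrt N$, and then stays equal to $e^{-\kappa N+o(N)}$, where $\kappa=\frac14(\beta^{-2}-\beta^2)+\log\beta$. For $x=o(\sqrt N)$ we compute the upper tail up to a factor $1+o(1)$. We also show that, for every $\ep>0$, the Gibbs average of $NR_{1,2}^2$ differs from $(1-\beta^2)^{-1}$ by more than $\ep$ with probability $e^{-\kappa N+o(N)}$. The main tool is a moment method in which the number of replicas is a stopping time.
\end{abstract}

\section{Introduction}

The Sherrington-Kirkpatrick (SK) model without external field is defined on $\ssn=\{-1,1\}^N$ by
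$$
-H_N(\si)=\frac1{N^{1/2}}\sum_{1\le i<j\le N}g_{i,j}\si_i\si_j,\qquad
Z_N=\sum_{\si\in\ssn}e^{-\beta H_N(\si)},
$$
the $g_{i,j}$ being independent standard Gaussian variables. We write $\lla\cdot\rra$ for the average over independent configurations $\si^1,\si^2,\ldots$, called replicas, drawn from the Gibbs measure $Z_N^{-1}e^{-\beta H_N}$. We write $\av$ for the average over independent uniform configurations. The overlap of two replicas is $R_{l,l'}=N^{-1}\si^l\cdot\si^{l'}$. In the whole paper $\beta\in(0,1)$ is fixed, and we study
$$
Y_N=\log\frac{Z_N}{\be Z_N}\qquad\mbox{and}\qquad \chi_N=N\lla R_{1,2}^2\rra .
$$

The typical behavior of these variables is well understood. Aizenman, Lebowitz and Ruelle \cite{ALR} (see also \cite{CN}) proved the convergence in law
\begin{equation}\label{clt}
Y_N\Longrightarrow{\cal N}\Big(-\frac{s^2}2,s^2\Big),\qquad s^2=-\frac12\big(\log(1-\beta^2)+\beta^2\big),
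\end{equation}
and $\chi_N$ converges in probability to $\chi=(1-\beta^2)^{-1}$ (see \cite{Tbk}). Bardina, M\'arquez-Carreras, Rovira and Tindel \cite{BMRT} expanded the moments of the overlaps to all orders in $1/N$. Their declared goal was a moderate deviation principle for $Y_N$, which they proposed to deduce from a bound on exponential moments of $N(\chi_N-\chi)$.

To our knowledge this principle has not been proved. For the lower tail, Talagrand obtained $\bp(Y_N\le-x)\le Ke^{-x^2/K}$ with an unspecified constant \cite[Section 2.2]{Tbk}. For the upper tail, a Gaussian bound at level $x$ calls for a moment of $Z_N/\be Z_N$ of order about $x$. But all the moments beyond some fixed order grow exponentially with $N$ (see \cite{T07,PR}). Recent results on upper deviations concern deviations of order $N$ or the low temperature phase \cite{AL,Bo,Pei}, and the fluctuations at $\beta=1$ are treated in \cite{DH}.

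In this paper we prove the moderate deviation principle, find its exact range, and describe what happens beyond that range. The answer involves the positive constant
$$
\kappa=\kappa(\beta)=\frac14\Big(\frac1{\beta^2}-\beta^2\Big)+\log\beta .
$$
Let $J$ be the symmetric matrix with $J_{i,j}=N^{-1/2}g_{i,j}$ for $i<j$, completed by independent ${\cal N}(0,2/N)$ diagonal entries. It is a GOE matrix, and the Gibbs measure does not depend on its diagonal. Here is our main result.

\begin{teo}\label{teo1}
Let $0<\beta<1$, $x_N\to\infty$ and $x_N=o(N)$. Then
\begin{eqnarray*}
&(a)&\log\bp(Y_N\ge x_N)=-(1+o(1))\min\Big\{\frac{x_N^2}{2s^2},\ \kappa N\Big\},\\
&(b)&\log\bp(Y_N\le -x_N)=-(1+o(1))\frac{x_N^2}{2s^2}.
\end{eqnarray*}
(c) If moreover $\liminf x_N/\sqrt N>s\sqrt{2\kappa}$, then, conditionally on $Y_N\ge x_N$, the largest eigenvalue $\lmax(J)$ converges in probability to $\beta+1/\beta$.
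\end{teo}

\begin{obs}
Let $1\ll a_N\ll N$. By (a) and (b), $Y_N/a_N$ satisfies a large deviation principle with speed $a_N^2$ and rate function $x^2/(2s^2)$ if and only if $a_N=o(\sqrt N)$. Above the level $s\sqrt{2\kappa N}$, the leading cost of an upper deviation is that of creating an outlying eigenvalue, and it no longer depends on the level.
\end{obs}

In the range of the moderate deviation principle we can remove the logarithm from the upper tail. Let $\Phi$ be the standard Gaussian distribution function.

\begin{teo}\label{teo2}
Let $0<\beta<1$ and $0\le x_N=o(\sqrt N)$. Then
$$
\bp(Y_N\ge x_N)=(1+o(1))\,\Phi\Big(-\frac{x_N}s-\frac s2\Big)
\exp\Big(\frac{\beta^6}{12(1-\beta^2)^3s^6}\,\frac{x_N^3}{N}\Big).
$$
In particular, in this range, the approximation (\ref{clt}) of the upper tail has a vanishing relative error if and only if $x_N=o(N^{1/3})$.
\end{teo}

The constant $\kappa$ also governs the overlap.

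\begin{teo}\label{teo3}
For every $0<\beta<1$ and every $\ep>0$,
$$
\lim_{N\to\infty}\frac1N\log\bp\Big(\Big|N\lla R_{1,2}^2\rra-\frac1{1-\beta^2}\Big|>\ep\Big)=-\kappa .
$$
\end{teo}

\begin{obs}
The limit does not depend on $\ep$. Taking $\ep$ large, we see that $\be\exp(tN(\chi_N-\chi))\to\infty$ for every $t>0$. So the positive exponential moments of the variable considered in \cite{BMRT} are unbounded, although the moderate deviation principle holds.
\end{obs}

The three theorems rest on one estimate. Let $R^{(k)}=(R_{l,l'})_{l,l'\le k}$, let $\lambda_k$ be its largest eigenvalue, and for $\theta>1$ and $b>0$ set
$$
D_k=\sum_{l\ne l'\le k}R_{l,l'}^2,\qquad \tau=\min\{k:\lambda_k>\theta\},\qquad
B_\theta(b)=\frac12\int_1^\theta(u-1)\Big(\frac1u-b\Big)du .
$$

\begin{prop}\label{stop}
Let $\theta>1$, $0<b<1/\theta$ and $\delta>0$. There exist $c,K>0$ such that, for all $N$ and all $1\le k\le cN$,
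$$
\av\Big[e^{bND_k/4}\Big(\un_{\{\tau>k\}}+e^{(B_\theta(b)-\delta)N}\un_{\{\tau=k\}}\Big)\Big]\le(1-b)^{-k^2/4}e^{\delta k^2+Kk}.
$$
\end{prop}

The weight $e^{\beta^2ND_k/4}$ is the one that appears in $\be Z_N^k$. The function $\theta\mapsto B_\theta(\beta^2)$ increases on $[1,\beta^{-2}]$, and its value at $\beta^{-2}$ is $\kappa$. Thus the moments obey a Gaussian bound until $\lambda_k$ crosses a barrier of height $\kappa N$. If we stop adding replicas at the crossing, we pay for the barrier and avoid the configurations beyond it that make the moments explode.

Several ingredients come from earlier work. Following an extreme eigenvalue while vectors are added one at a time is an idea of \cite{BSS,SV}. Ehrhard's inequality is used for tail bounds in \cite{PV,Ch}. The linear statistic of $J$ used below is the one that describes the spherical model \cite{BL}, and the cube is compared with the sphere in \cite{DH}. The exchange of spins and replicas in Section 5 and its formal expansion are known in physics \cite{CPSV,PRS}.

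The paper is organized as follows. Section 2 collects known facts. Proposition \ref{stop} is proved in Section 3, and Theorem \ref{teo1} in Section 4. In Section 5 we expand the stopped moments and deduce Theorem \ref{teo2}. Section 6 contains the proof of Theorem \ref{teo3}.

The letters $c$ and $K$ denote positive constants that may change from line to line. They never depend on $N$ or on the number of replicas. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and a scalar added to a matrix stands for a multiple of the identity.

\section{Some Gaussian tools}

Set $P_k=N^{-1}\sum_{l\le k}\si^l(\si^l)^T$. This $N\times N$ matrix has the same nonzero eigenvalues as $R^{(k)}$. Set also
$$
\bar Y_N=\log\av\, e^{\beta\si\cdot J\si/2}-\frac{\beta^2N}4=Y_N+\frac\beta2\tr J-\frac{\beta^2}4 .
$$
For nonnegative functions $f$ on $\ssn^k$ and $\Psi$ on symmetric matrices, completing the square in the Gaussian density gives
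\begin{eqnarray}
\be\big[\Psi(J)e^{kY_N}\lla f\rra\big]&=&e^{-\beta^2k(k-1)/4}\av\big[f\,e^{\beta^2ND_k/4}\,\be\Psi(J+\beta P_k-\beta k/N)\big],\quad\label{rep}\\
\be\big[\Psi(J)e^{k\bar Y_N}\lla f\rra\big]&=&\av\big[f\,e^{\beta^2ND_k/4}\,\be\Psi(J+\beta P_k)\big].\label{repbar}
\end{eqnarray}

Ehrhard's inequality \cite{Eh} implies that $t\mapsto\Phi^{-1}(\bp(f(g)\le t))$ is concave when $f$ is convex and $g$ is a Gaussian vector. Now $Y_N$ is a convex function of the $g_{i,j}$, with range $[-\beta^2(N-1)/4,\infty)$. Together with (\ref{clt}), this gives the following.

\begin{prop}\label{ehr}
The function $\psi_N(t)=\Phi^{-1}(\bp(Y_N\le t))$ is finite and concave for $t>-\beta^2(N-1)/4$, and $\psi_N(t)\to t/s+s/2$ for each fixed $t$.
\end{prop}

Let $\msc$ be the semicircle law on $[-2,2]$. The empirical spectral measure of $J$ converges to $\msc$, and its extreme eigenvalues converge to $\pm2$. We need four more facts about $J$, which are taken from \cite{BN}, \cite{BDG}, \cite{Jo} and \cite{BSXY} respectively.

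\begin{prop}\label{goe}
Let $\alpha>1$ and let $e$ be a unit vector.

(a) $\lmax(J+\alpha ee^T)\to\alpha+1/\alpha$ in probability.

(b) $N^{-1}\log\bp(\lmax(J)\ge\alpha+1/\alpha)\to-\kappa(1/\alpha)$.

(c) If $f$ is smooth with compact support and $f(2\cos\omega)=\sum_{j\ge0}a_j\cos j\omega$, then $\be\,\tr f(J)=N\int fd\msc+O(1)$ and ${\rm Var}(\tr f(J))\to\frac12\sum_jja_j^2$.

(d) For $\beta<1$, $\|\lla\si\si^T\rra-(1+\beta^2-\beta J)^{-1}\|\to0$ in probability.
\end{prop}

The polynomials $U_j(2\cos\omega)=\sin((j+1)\omega)/\sin\omega$ are orthonormal in $L^2(\msc)$. For $|t|<1$ and $x,y\in[-2,2]$ they satisfy
\begin{equation}\label{cheb}
\frac1{1-tx+t^2}=\sum_{j\ge0}t^jU_j(x),\qquad
\frac{U_j(x)-U_j(y)}{x-y}=\sum_{i=0}^{j-1}U_i(x)U_{j-1-i}(y).
\end{equation}
For the function $F(x)=\frac{\beta^2}4-\frac12\log(1+\beta^2-\beta x)$ we have, on $[-2,2]$,
\begin{equation}\label{eF}
F(2\cos\omega)=\frac{\beta^2}4+\sum_{j\ge1}\frac{\beta^j}j\cos j\omega,\qquad
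F'=\frac12\sum_{j\ge1}\beta^jU_{j-1},\qquad \int Fd\msc=0 .
\end{equation}

\begin{lema}\label{sph}
Let $dv$ be the uniform probability on the sphere of radius $\sqrt N$ in $\R^N$. If $A$ is symmetric, $t>0$ and $z>\lmax(A)$, then
$$
\int e^{t\,v\cdot Av/2}dv\le e^{N(tz-1)/2}\det(t(z-A))^{-1/2}.
$$
\end{lema}

\begin{dem}
Set $A'=t(z-A)$. Computing a Gaussian integral in polar coordinates gives $(\det A')^{-1/2}=\int(v\cdot A'v/N)^{-N/2}dv$. Now use $y^{-N/2}\ge e^{-N(y-1)/2}$.
\end{dem}

\section{Stopping the replicas}

\begin{dem}[ of Proposition \ref{stop}]
For $a\in(b,1/\theta)$ and $\eta\in(0,1/3)$ with $1+2\eta<\theta$, set
$$
V(z)=\frac12\int_{1+2\eta}^z(u-1)\Big(\frac1u-a\Big)du,\qquad
\ell_k=\min\{\theta,\max\{\lambda_k,1+2\eta\}\}.
$$
We take $a-b$ and $\eta$ so small that
\begin{equation}\label{choice}
(1-a)^{-1/4}\le(1-b)^{-1/4}e^\delta,\qquad(1-3\eta)V(\theta)\ge B_\theta(b)-\delta .
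\end{equation}
The sequences $\lambda_k$, $\ell_k$ and $D_k$ are nondecreasing.

Fix $\si^1,\ldots,\si^k$ such that $\tau>k$, and write $R=R^{(k)}$ and $\ell=\ell_k$. The eigenvalues $\mu_1,\ldots,\mu_k$ of $R$ lie in $[0,\ell]$, and they satisfy $\sum(\mu_j-1)=0$ and $\sum(\mu_j-1)^2=D_k$. Let $r=(R_{l,k+1})_{l\le k}$, so that $D_{k+1}=D_k+2|r|^2$. Let $\av'$ be the average over $\si^{k+1}$ alone, and consider the measure
$$
m(E)=\av'\big[\un_E\,e^{aN|r|^2/2}\big].
$$

{\it Study of the total mass.} Let $A$ be a positive definite matrix that commutes with $R$ and satisfies $AR<1$, and let $\xi$ be a standard Gaussian vector in $\R^k$. Since $\cosh y\le e^{y^2/2}$,
\begin{equation}\label{hs}
\av' e^{N r\cdot Ar/2}=\be\,\av' e^{\sqrt N\xi\cdot A^{1/2}r}\le\be\, e^{\xi\cdot AR\xi/2}=\det(1-AR)^{-1/2}.
\end{equation}
Take $A=a$, and expand $\log(1-a\mu)$ to second order at $\mu=1$. The linear terms add up to zero. Hence the total mass of $m$ is at most
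\begin{equation}\label{mass}
\det(1-aR)^{-1/2}\le(1-a)^{-k/2}e^{KD_k}.
\end{equation}

{\it Study of the jump of the largest eigenvalue.} Let $z\in(\ell,\theta]$. By the Schur complement formula, $\lambda_{k+1}\ge z$ implies $r\cdot(z-R)^{-1}r\ge z-1$. Set
$$
t=(1-\eta)(z-\ell)\Big(\frac1\ell-a\Big),\qquad A=a+t(z-R)^{-1},\qquad p_j=\frac{z-\ell}{z-\mu_j}\in(0,1].
$$
Since $\mu_j(1/\ell-a)\le1-a\mu_j$, the eigenvalues of $1-AR$ satisfy
$$
1-a\mu_j-\frac{t\mu_j}{z-\mu_j}\ge(1-a\mu_j)\big(1-(1-\eta)p_j\big)\ge(1-a\mu_j)\,\eta^{p_j}.
$$
At most $D_k/\eta^2$ of the $\mu_j$ exceed $1+\eta$, and for the other ones $p_j\le(z-\ell)/\eta$. So Markov's inequality, (\ref{hs}) and (\ref{mass}) give
$$
m(\lambda_{k+1}\ge z)\le(1-a)^{-k/2}\exp\Big(KD_k+Kk(z-\ell)-\frac{Nt(z-1)}2\Big).
$$
From the definition of $V$ we have
$$
\frac{t(z-1)}2\ge(1-\eta)\big(V(z)-V(\ell)\big),\qquad V(z)-V(\ell)\ge\eta\Big(\frac1\theta-a\Big)(z-\ell).
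$$
Therefore, if $k\le cN$ with $c$ small,
$$
m(\lambda_{k+1}\ge z)\le(1-a)^{-k/2}e^{KD_k}e^{-(1-2\eta)N(V(z)-V(\ell))}.
$$
This is an exponential bound on the tail of $\Delta=V(\ell_{k+1})-V(\ell_k)\ge0$. Integrating it and using (\ref{mass}), we find a constant $K_0$ such that
\begin{equation}\label{one}
\int e^{(1-3\eta)N\Delta}dm\le(1-a)^{-k/2}e^{K_0D_k}\Big(1+\frac{1-3\eta}\eta\Big)\le\frac1\eta(1-a)^{-k/2}e^{K_0D_k}.
\end{equation}

{\it Iteration.} Set
$$
W_k=\exp\Big(\frac{aN}4D_k+(1-3\eta)NV(\ell_k)-K_0\sum_{j<k}D_j\Big).
$$
Then $W_1=1$, and (\ref{one}) says that $\av'W_{k+1}\le\eta^{-1}(1-a)^{-k/2}W_k$ on $\{\tau>k\}$. By induction,
$$
\av\big[W_k\un_{\{\tau\ge k\}}\big]\le\eta^{-k}(1-a)^{-k^2/4}.
$$
Decreasing $c$ if necessary, we have $K_0\sum_{j<k}D_j\le K_0kD_k\le(a-b)ND_k/4$. Moreover $V(\ell_k)\ge0$, and $\ell_k=\theta$ on $\{\tau=k\}$. The result now follows from (\ref{choice}).
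\end{dem}

From now on $1<\theta<\beta^{-2}$ and $B_\theta=B_\theta(\beta^2)$, so that $B_\theta\uparrow\kappa$ as $\theta\uparrow\beta^{-2}$. By (\ref{rep}) and Proposition \ref{stop}, for $\delta>0$ and $k\le cN$,
\begin{equation}\label{mom}
\be\Big[e^{kY_N}\big\lla\un_{\{\tau>k\}}+e^{(B_\theta-\delta)N}\un_{\{\tau=k\}}\big\rra\Big]\le\exp\Big(\frac{(s^2+2\delta)k^2}2+Kk\Big).
\end{equation}

\section{Proof of the main result}

We first prove two lower bounds for deviations equal to a small multiple of $N$.

\begin{lema}\label{plateau}
For each $\delta>0$ there is $a>0$ such that $\bp(Y_N\ge aN)\ge e^{-(\kappa+\delta)N}$ for $N$ large.
\end{lema}

\begin{dem}
Choose $\alpha>1/\beta$ with $\kappa(1/\alpha)<\kappa+\delta/2$. Let $\xi$ be a standard Gaussian vector in $\R^N$, independent of $J$, and let $J'=J+\alpha\xi\xi^T/|\xi|^2$. The law of $J'$ has density
$$
{\cal L}(A)=e^{-N\alpha^2/4}\int e^{\alpha v\cdot Av/2}dv
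$$
with respect to the law of $J$. The spectral measure of $J'$ tends to $\msc$, and $\lmax(J')\to\alpha+1/\alpha$. By (\ref{eF}) with $1/\alpha$ in place of $\beta$,
$$
\int\log(\alpha+1/\alpha-x)\,d\msc(x)=\log\alpha+\frac1{2\alpha^2}.
$$
Apply Lemma \ref{sph} with $t=\alpha$ and $z>\alpha+1/\alpha$. As $N\to\infty$ and then $z\downarrow\alpha+1/\alpha$, the resulting bound on $N^{-1}\log{\cal L}(J')$ tends to $\frac14(\alpha^2-\alpha^{-2})-\log\alpha=\kappa(1/\alpha)$. Hence ${\cal L}(J')\le e^{(\kappa+\delta/2)N}$ with probability tending to one. By a change of measure, it is enough to find $a>0$ such that $\bp(Y_N(J')\ge aN)\to1$.

For $h\in[0,1]$ let $Y^h=Y_N+\log\lla e^{h\xi\cdot\si}\rra$, and let $\lla\cdot\rra_h$ be the Gibbs average with the additional field $h\xi$. Gaussian integration by parts gives
\begin{equation}\label{dh}
\frac d{dh}\be Y^h=Nh\big(1-\be\lla R_{1,2}\rra_h\big)\ge0 .
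\end{equation}
Poincar\'e's inequality gives ${\rm Var}(Y^h)\le2N$, and then $\be Y^0=O(\sqrt N)$ by (\ref{clt}). So $\bp(Y^h\le-N^{2/3})\to0$ uniformly in $h$. Moreover $\av\,\un_{\{R_{1,2}=y\}}\le e^{-Ny^2/2}$, so that for $\ep\in(0,1)$
$$
\be\big[e^{2Y^h}\lla\un_{\{|R_{1,2}|\ge\ep\}}\rra_h\big]\le(N+1)\exp\Big(2h^2N-\frac{(1-\beta^2)\ep^2N}2\Big).
$$
It follows that $\be\lla R_{1,2}\rra_h\le\ep+o(1)$ uniformly for $h\le h_0=\ep\sqrt{(1-\beta^2)/8}$. By (\ref{dh}), $Y^{h_0}\ge(1-\ep)h_0^2N/2-o(N)$ with probability tending to one. Finally,
$$
Y_N(J')=Y_N+\log\Big\lla\exp\frac{\beta\alpha(\xi\cdot\si)^2}{2|\xi|^2}\Big\rra-\frac{\beta\alpha}2\ge Y^{h_0}-\frac{h_0^2|\xi|^2}{2\beta\alpha}-\frac{\beta\alpha}2 .
$$
Since $|\xi|^2/N\to1$, we conclude by choosing $\ep<1-1/(\beta\alpha)$.
\end{dem}

\begin{lema}\label{low}
For each $\delta>0$ there is $a>0$ such that, for $N$ large,
$$
\bp(Y_N\le-aN)\ge\exp\Big(-(1+\delta)\frac{a^2N^2}{2s^2}\Big).
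$$
\end{lema}

\begin{dem}
Let $y=(y_1,\ldots,y_N)$ be the eigenvalues of $J$ in random order, and let $G(x)=F(x)-\beta x/2$. By the rotation invariance of $J$ and Lemma \ref{sph} with $t=\beta$ and $z=\beta+1/\beta$,
\begin{equation}\label{cond}
\be\big[e^{Y_N}\,\big|\,y\big]\le\exp\Big(\frac{\beta^2}4+\sum_{i\le N}G(y_i)\Big)\qquad\mbox{if }\max_i y_i<\beta+1/\beta .
\end{equation}
We shall move the eigenvalues so as to make this bound small. Fix $m\ge2$ and set
$$
p=\sum_{j=2}^m\frac{\beta^j}jU_{j-1},\qquad \hat p(x,x')=\frac{p(x)-p(x')}{x-x'},\qquad s_m^2=\frac12\sum_{j=2}^m\frac{\beta^{2j}}j .
$$
By (\ref{cheb}) and (\ref{eF}), with all integrals taken with respect to $\msc$,
\begin{equation}\label{ids}
\int G=0,\quad\int G'p=s_m^2,\quad\iint\hat p=\int xp,\quad\iint\hat p^{\,2}+\int p^2=2s_m^2 .
\end{equation}
Fix $2<r<\beta+1/\beta$. For small $\ep>0$, the map $T(x)=x-\ep p(x)$ has a positive derivative on $[-r,r]$, and $T(r)<\beta+1/\beta$. Choose sets $E_N\subset[-r,r]^N$ such that $\bp(y\in E_N)\to1$ and the empirical measure converges to $\msc$ uniformly on $E_N$. Let $T$ act on each coordinate. The density of $y$ is proportional to $\prod_{i<j}|y_i-y_j|\,e^{-N|y|^2/4}$, and the Jacobian of $T$ is $e^{O(N)}$. So a change of variables gives
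$$
\lim_{N\to\infty}\frac{\log\bp(y\in T(E_N))}{N^2}=\frac12\iint\log(1-\ep\hat p)-\frac14\int(T^2-x^2)=-\frac{\ep^2s_m^2}2+O(\ep^3),
$$
where we used (\ref{ids}). On $T(E_N)$ we have
$$
\frac1N\sum_{i\le N}G(y_i)\longrightarrow\int G\circ T=-\ep s_m^2+O(\ep^2).
$$
Take $a=\ep s_m^2-K\ep^2$ with $K$ large. By (\ref{cond}) and Markov's inequality, $\bp(Y_N\le-aN\,|\,y)\ge1/2$ on $T(E_N)$ for $N$ large. Since $s_m^2\uparrow s^2$, it remains to take $m$ large and then $\ep$ small.
\end{dem}

\begin{dem}[ of Theorem \ref{teo1}]
Write $x=x_N$. By Proposition \ref{ehr}, outside $[0,1]$ the function $\psi_N$ lies below the line through its values at $0$ and $1$, whose slope tends to $1/s$. Thus
\begin{equation}\label{chord}
\psi_N(x)\le(1+o(1))\frac xs,\qquad\psi_N(-x)\le-(1+o(1))\frac xs .
\end{equation}

{\it Part (a).} The first inequality in (\ref{chord}) gives $\log\bp(Y_N\ge x)\ge-(1+o(1))x^2/(2s^2)$. Lemma \ref{plateau} gives $\log\bp(Y_N\ge x)\ge-(\kappa+o(1))N$. For the upper bound, let $n=\lfloor x/(s^2+2\delta)\rfloor=o(N)$. Since $1=\un_{\{\tau>n\}}+\sum_{k\le n}\un_{\{\tau=k\}}$,
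\begin{equation}\label{split}
\un_{\{Y_N\ge x\}}\le e^{n(Y_N-x)}\lla\un_{\{\tau>n\}}\rra+\sum_{k\le n}e^{k(Y_N-x)}\lla\un_{\{\tau=k\}}\rra .
\end{equation}
For $k\le n$ and $N$ large, $-kx+(s^2+2\delta)k^2/2+Kk\le-k(x/2-K)\le0$. So (\ref{mom}) yields
\begin{equation}\label{up}
\bp(Y_N\ge x)\le\exp\Big(-\frac{x^2}{2(s^2+2\delta)}+Kx\Big)+Ne^{-(B_\theta-\delta)N}.
\end{equation}
Since $\delta$ and $\kappa-B_\theta$ can be made arbitrarily small, (a) follows.

{\it Part (b).} The upper bound is the second inequality in (\ref{chord}). With $a$ as in Lemma \ref{low}, concavity on $[-aN,0]$ gives
$$
\psi_N(-x)\ge\frac x{aN}\psi_N(-aN)+\Big(1-\frac x{aN}\Big)\psi_N(0)\ge-\big(\sqrt{1+\delta}+o(1)\big)\frac xs ,
$$
which proves the lower bound.

{\it Part (c).} Here $\bp(Y_N\ge x)=e^{-\kappa N+o(N)}$. Fix $\ep>0$. Since $\kappa(1/\alpha)$ is strictly increasing in $\alpha>1$, Proposition \ref{goe}(b) shows that the event $\{\lmax(J)\ge\beta+1/\beta+\ep\}$ has an exponentially smaller probability.

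Let $E=\{\lmax\le\beta+1/\beta-\ep\}$. On $\{\tau=k\}$ we have $P_k\ge\theta ee^T$ for some unit vector $e$. Suppose that $\theta$ is close enough to $\beta^{-2}$. Then Proposition \ref{goe}(a) and the Gaussian concentration of $\lmax$ give, for $N$ large and $k\le n$,
$$
\bp(J+\beta P_k-\beta k/N\in E)\le e^{-\ep^2N/64}\qquad\mbox{on }\{\tau=k\}.
$$
Multiply (\ref{split}) by $\un_E(J)$, and use (\ref{rep}) and Proposition \ref{stop}. We get the bound (\ref{up}) for $\bp(Y_N\ge x,\,J\in E)$, with an additional factor $e^{-\ep^2N/64}$ in the last term. If $\delta$ and $\kappa-B_\theta$ are small, both terms are at most $e^{-(\kappa+c)N}$.
\end{dem}

\section{Expansion of the stopped moments}

In this section $\theta\in(1,\beta^{-2})$ is fixed. We set
$$
m_n=\be\big[e^{nY_N}\lla\un_{\{\tau>n\}}\rra\big],\qquad
\Lambda(n)=\frac{s^2n(n-1)}2+\frac{\beta^6}{12(1-\beta^2)^3}\frac{n^3}N .
$$

\begin{prop}\label{exp}
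If $2\le n=o(\sqrt N)$, then $\log m_n=\Lambda(n)+o(1)$.
\end{prop}

\begin{dem}
Let $\cal M$ be the space of symmetric $n\times n$ matrices with zero diagonal. Its coordinates $M_e$ are indexed by the $d=n(n-1)/2$ pairs $e=\{p,q\}$. We write $M\cdot M'=\sum_eM_eM'_e$ and $|M|^2=M\cdot M$, and $A^\circ$ denotes the matrix $A$ with its diagonal set to zero.

For $M\in\cal M$, consider the Ising model on $\ep\in\{-1,1\}^n$ whose density with respect to the uniform probability is
$$
f_M(\ep)=\exp\Big(\sum_{p<q}M_{pq}\ep_p\ep_q-\varphi(M)\Big),
$$
where $\varphi(M)$ is the normalization. Let $[\,\cdot\,]$ be the corresponding average, and set
$$
\Gamma=[\ep\ep^T],\qquad u=\Gamma^\circ-M,\qquad v=(M^2)^\circ,\qquad r=u-v .
$$
Notice that $\nabla\varphi=\Gamma^\circ$.

\medskip
{\it Study of the $n$-spin model.} Bonami's inequality \cite[Chapter 9]{OD} says that, under the uniform probability, $\sum_{p<q}M_{pq}\ep_p\ep_q$ has $L^j$ norm at most $(j-1)|M|$ for $j\ge2$. Summing the exponential series, we get $\|f_M-1\|_{L^2}\le K|M|$ for $|M|\le\rho$, where $\rho$ is a small constant that does not depend on $n$. The Cauchy-Schwarz, Bonami and Khinchin inequalities then give, on this ball,
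\begin{equation}\label{bon}
\nabla^2\varphi\le1+K\rho,\qquad\|\Gamma\|\le K,\qquad[(y\cdot\ep)^6]\le K|y|^6\quad(y\in\R^n).
\end{equation}
We decrease $\rho$ so that $\beta^2(1+K\rho)<1$ and $1+\rho<\theta$.

Let $h=M\ep$. For $p\ne q$ we have $\Gamma_{pq}=[\ep_q\tanh h_p]$. Hence, with $T_{pq}=[\ep_q(\tanh h_p-h_p)]$,
$$
\Gamma^\circ=(M\Gamma+T)^\circ,\qquad u=(M\Gamma^\circ+T)^\circ,\qquad r=(Mu+T)^\circ .
$$
By (\ref{bon}), $\sum_qT_{pq}^2\le\|\Gamma\|\,[(\tanh h_p-h_p)^2]\le K\|M\|^6$. We deduce successively
\begin{equation}\label{det}
|\Gamma^\circ|\le K\sqrt n\,\|M\|,\qquad|u|\le K\sqrt n\,\|M\|^2,\qquad|r|\le K\sqrt n\,\|M\|^3 .
\end{equation}

{\it Reduction to an integral over $\cal M$.} For $0<b\le\beta^2$, let $\gamma_b$ be the law on $\cal M$ with independent ${\cal N}(0,b/N)$ coordinates. Set
$$
I(b)=\int_{|M|\le\rho}e^{N\varphi}d\gamma_b,\qquad d\pi_b=I(b)^{-1}\un_{\{|M|\le\rho\}}e^{N\varphi}d\gamma_b .
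$$
By (\ref{bon}), $\pi_b$ is supported on a convex set and its potential has Hessian at least $cN/b$. So $1$-Lipschitz functions are sub-Gaussian under $\pi_b$, with variance parameter $Kb/N$ (see \cite{Le}). Moreover $\pi_b$ is centered, since it is invariant under $M_{pq}\mapsto\ep_p\ep_qM_{pq}$. Thus $\pi_b(|M|^2)\le Kd/N\to0$, and
\begin{equation}\label{bdry}
\pi_b(|M|>\rho/2)\le e^{-cN/b}.
\end{equation}
Set $\omega=n/N$. A union bound over a net of the unit sphere of $\R^n$ gives $\|M\|=O(\omega^{1/2})$ in every $L^j(\pi_b)$, $j<\infty$, uniformly in $b$. In the same sense, by (\ref{det}),
\begin{equation}\label{sizes}
\begin{array}{ll}
|M|+|\Gamma^\circ|=O(n^{1/2}\omega^{1/2}),\qquad&|u|+|v|=O(n^{1/2}\omega),\\[3pt]
|r|=O(n^{1/2}\omega^{3/2}),&\|v\|=O(\omega).
\end{array}
\end{equation}

Let $S=(R^{(n)})^\circ$, so that $D_n=2|S|^2$ and $e^{N\varphi(M)}=\av\,e^{NM\cdot S}$. Let
$$
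A_n=\av\big[e^{\beta^2ND_n/4}\un_{\{|S|\le\rho/2\}}\big].
$$
Since $\av|S|^2=d/N$, we have $A_n\ge1-o(1)$. The condition $|S|\le\rho/2$ implies $\tau>n$. By Proposition \ref{stop} with some $b\in(\beta^2,1/\theta)$, the set $\{\tau>n,\,|S|>\rho/2\}$ contributes at most $e^{Kn^2-cN}$ to $\av\, e^{\beta^2ND_n/4}$. So (\ref{rep}) gives $m_n=(1+o(1))e^{-\beta^2d/2}A_n$.

Next, $I(\beta^2)$ is the total mass of the measure $\un_{\{|M|\le\rho\}}e^{NM\cdot S}d\gamma_{\beta^2}\,d\av$ on ${\cal M}\times\ssn^n$. Normalize this measure. Then $M$ has law $\pi_{\beta^2}$, and given $M$ the $N$ vectors $(\si_i^l)_{l\le n}$ are independent with density $f_M$. So the mean of $|S|^2$ is at most $\pi_{\beta^2}(|\Gamma^\circ|^2)+d/N=o(1)$, and the set $\{|S|\le\rho/2\}$ carries a fraction $1-o(1)$ of the mass. Integrating first in $M$, we see that the mass of this set is
$$
\av\big[e^{\beta^2ND_n/4}\un_{\{|S|\le\rho/2\}}\gamma_{\beta^2}(|M+\beta^2S|\le\rho)\big]=(1-o(1))A_n .
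$$
Therefore
\begin{equation}\label{red}
\log m_n=-\frac{\beta^2d}2+\log I(\beta^2)+o(1).
\end{equation}

{\it Study of the derivative of $\log I$.} Write $\pi=\pi_b$ and $w=b/(1-b)$. Integration by parts in $M_e$ gives
\begin{equation}\label{ibp}
\pi(M_ef)=w\,\pi(u_ef)+\frac wN\pi(\partial_ef),
\end{equation}
up to an error coming from the boundary. To estimate it, multiply $f$ by a smooth cutoff equal to one on $\{|M|\le\rho/2\}$ and use (\ref{bdry}). We only use polynomially many functions $f$, and they and their derivatives are bounded on the ball by a power of $N$. So the total error is $O(e^{-cN/b})$. It remains $o(1)$ after multiplication by $N/b^2$, uniformly in $b$, and we omit it.

We have $\partial_eu_e=-\Gamma_e^2$. Taking $f=M_e$ and $f=u_e$ in (\ref{ibp}) and summing over $e$, we get
\begin{equation}\label{MM}
\pi(|M|^2)=\frac{wd}N+w\,\pi(M\cdot u),\qquad
\pi(M\cdot u)=w\,\pi\Big(|u|^2-\frac{|\Gamma^\circ|^2}N\Big)=O(n\omega^2).
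\end{equation}
Consequently
\begin{equation}\label{der}
(\log I)'(b)=\frac{N\pi(|M|^2)}{2b^2}-\frac d{2b}=\frac d{2(1-b)}+\frac{N\pi(|u|^2)}{2(1-b)^2}+O\Big(\frac{n^2}N\Big).
\end{equation}

{\it Study of $\pi(|u|^2)$.} We have $|u|^2=|v|^2+2v\cdot r+|r|^2$ and $\pi(|r|^2)=O(n\omega^3)$. Let $\sum^*$ denote a sum over distinct indexes $p,q,l$. If $f$ takes values in $\cal M$, then $v\cdot f=\frac12\sum^*M_{pl}M_{lq}f_{pq}$. So (\ref{ibp}) with $e=\{p,l\}$ gives
\begin{equation}\label{vf}
\pi(v\cdot f)=\frac w2\pi\big(\tr(uMf)\big)+\frac w{2N}{\sum}^*\pi\big(M_{lq}\,\partial_{pl}f_{pq}\big).
\end{equation}
For distinct indexes, $\partial_{pl}v_{pq}=M_{lq}$ and $\partial_{pl}r_{pq}=u_{lq}-\Gamma_{pq}\Gamma_{pl}$. We bound traces by $|\tr(ABC)|\le\|A\|_F\|B\|\,\|C\|_F$, and we use (\ref{sizes}) and (\ref{MM}). With $f=r$ in (\ref{vf}) we obtain
$$
\pi(v\cdot r)=O(n\omega^3)+\frac{w(n-2)}N\pi(M\cdot u)-\frac w{2N}\pi\big(\tr(\Gamma^\circ M\Gamma^\circ)\big)=O(n\omega^3+\omega^2).
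$$
With $f=v$, replacing $u$ by $v+r$ in the trace, we obtain
$$
\pi(|v|^2)=\frac w2\pi\big(\tr(vMv)\big)+\frac{w(n-2)}N\pi(|M|^2)+O(n\omega^3).
$$
The remaining trace needs one more application of (\ref{ibp}), with $f=(v^2)_e$:
$$
\pi\big(\tr(vMv)\big)=w\,\pi\big(\tr(uv^2)\big)+\frac{4w(n-2)}N\pi(M\cdot v)=O(n\omega^3).
$$
Here we used $\pi(M\cdot v)=\pi(M\cdot u)-\pi(M\cdot r)=O(n\omega^2)$. Since $n\omega\to0$, these estimates and (\ref{MM}) yield
$$
\pi(|u|^2)=\frac{w^2n^3}{2N^2}+O(\omega^2).
$$
Plug this into (\ref{der}) and integrate, using $I(0+)=1$ and $dw/db=(1-b)^{-2}$. We find
$$
\log I(\beta^2)=-\frac d2\log(1-\beta^2)+\frac{n^3}{12N}\Big(\frac{\beta^2}{1-\beta^2}\Big)^3+o(1),
$$
and (\ref{red}) ends the proof.
\end{dem}

A lognormal law is not determined by its integer moments, so Proposition \ref{exp} alone does not give the tails of $Y_N$. The missing information is supplied by the concavity of $\psi_N$.

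\medskip
\begin{dem}[ of Theorem \ref{teo2}]
For bounded $x=x_N$ the result follows from (\ref{clt}). Arguing along subsequences, we may thus assume that $x\to\infty$. Let $n=\lfloor x/s^2\rfloor$ and $t_n=s^2(n-\frac12)$, so that $x-t_n$ is bounded.

{\it Change of truncation.} Let $n'=n+j$, where $j$ is a fixed integer. By (\ref{mom}) with $\delta=B_\theta/2$,
$$
\be\big[e^{n'Y_N}\un_{\{Y_N\le2x\}}\lla\un_{\{\tau\le n'\}}\rra\big]\le\sum_{k\le n'}e^{2x(n'-k)}\be\big[e^{kY_N}\lla\un_{\{\tau=k\}}\rra\big]\le e^{Kx^2-cN}.
$$
Adding one replica, and using (\ref{mom}) for the event $\{\tau=n'+1\}$, we also get
$$
\be\big[e^{n'Y_N}\un_{\{Y_N>2x\}}\lla\un_{\{\tau>n'\}}\rra\big]\le e^{-2x}\big(m_{n'+1}+o(1)\big)=e^{-x+O(1)}m_{n'} .
$$
Hence $\be[e^{n'Y_N}\un_{\{Y_N\le2x\}}]=e^{\Lambda(n')+o(1)}$. In other words, the measures
$$
\nu_N(E)=e^{-\Lambda(n)}\be\big[e^{nY_N}\un_{\{Y_N\le2x,\ Y_N-t_n\in E\}}\big]
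$$
satisfy
\begin{equation}\label{lim}
\int e^{jy}d\nu_N(y)\longrightarrow e^{s^2j^2/2}\qquad\mbox{for every integer }j .
\end{equation}

{\it Study of the density of $\nu_N$.} On $[x/2,2x]$, the variable $Y_N$ has density $(2\pi)^{-1/2}\psi_N'e^{-\psi_N^2/2}$. By concavity, on this interval,
$$
\frac{\psi_N(3x)-\psi_N(2x)}x\le\psi_N'\le\psi_N(1)-\psi_N(0).
$$
Both sides tend to $1/s$, by Theorem \ref{teo1}(a) and Proposition \ref{ehr}. Write $\psi_N(t_n+y)=\psi_N(t_n)+\zeta_N(y)$. Then $\zeta_N$ is concave, and $\zeta_N(y)\to y/s$ locally uniformly. Since $\psi_N(t_n)>0$, the function
$$
f_N(y)=\exp\Big(n(t_n+y)-\Lambda(n)-\frac12\psi_N(t_n)^2-\psi_N(t_n)\zeta_N(y)\Big)
$$
is convex. On bounded sets, $\nu_N$ has density $(1+o(1))f_N$ with respect to $\gamma={\cal N}(0,s^2)$.

The $f_N$ are nonnegative and convex, and their integrals on bounded sets are bounded by (\ref{lim}). So every subsequence has a further subsequence that converges locally uniformly to a convex function $f\ge0$ on $\R$. The cases $j=\pm2$ of (\ref{lim}) allow us to pass to the limit in the cases $j=-1,0,1$. This gives $\int f(y+js^2)d\gamma(y)=1$ for these three values of $j$, and so
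$$
\int\big(f(y+s^2)+f(y-s^2)-2f(y)\big)d\gamma(y)=0 .
$$
The integrand is continuous and nonnegative, so it vanishes and $f$ is affine. Being nonnegative, $f$ is constant, and thus $f=1$. Therefore $f_N\to1$ locally uniformly.

{\it Conclusion.} At $y=x-t_n$, the relations $\log f_N(y)\to0$ and $\zeta_N(y)-y/s\to0$ give
\begin{eqnarray*}
\frac12\psi_N(x)^2&=&nx-\Lambda(n)+\frac{(x-t_n)^2}{2s^2}+o(1)\\
&=&\frac12\Big(\frac xs+\frac s2\Big)^2-\frac{\beta^6}{12(1-\beta^2)^3s^6}\frac{x^3}N+o(1).
\end{eqnarray*}
Now $\bp(Y_N\ge x)=\Phi(-\psi_N(x))$ and $\psi_N(x)\sim x/s$. The theorem follows from $\Phi(-z)\sim(2\pi)^{-1/2}z^{-1}e^{-z^2/2}$ as $z\to\infty$.
\end{dem}

\section{Deviations of the overlap}

We shall read $\chi_N$ from $D_n$, with $n$ a large multiple of $\sqrt N$. For such $n$ the factor $e^{s^2n^2/2}$ in (\ref{mom}) is too large, so we first remove the fluctuations of the free energy that cause it. Modify $F$ outside a neighborhood of $[-2,2]$ so that it becomes smooth with compact support, and set
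$$
X_N=\bar Y_N-\tr F(J),\qquad\bar s^2=-\frac12\log(1-\beta^2).
$$
By (\ref{eF}) and Proposition \ref{goe}(c), $\tr F(J)$ has a bounded mean and its variance tends to $\bar s^2$. Recall also that the gradient of $A\mapsto\tr F(A)$ is $F'(A)$, and that
\begin{equation}\label{lip}
\|F'(A)-F'(A')\|_F\le K\|A-A'\|_F .
\end{equation}
The next lemma adapts Talagrand's convexity argument for the lower tail of $Y_N$ \cite[Section 2.2]{Tbk}.

\begin{lema}\label{Xlow}
For each $\delta>0$, $N^{-1}\log\bp(X_N<-\delta\sqrt N)\to-\infty$.
\end{lema}

\begin{dem}
The sequence $X_N$ is tight. As a function of $J$, it has gradient $\frac\beta2\lla\si\si^T\rra-F'(J)$. By Proposition \ref{goe}(d), the operator norm of this gradient tends to zero in probability. So there are $\delta_N\to0$ and sets $E_N$ of probability at least $1/2$ on which $|X_N|+\|\nabla X_N\|_F\le\delta_N\sqrt N$. Suppose that $J$ is within Frobenius distance $t$ of $E_N$. Then the convexity of $\bar Y_N$ and (\ref{lip}) give
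$$
X_N(J)\ge-\delta_N\sqrt N(1+t)-Kt^2 .
$$
By Gaussian isoperimetry, the distance exceeds $t$ with probability at most $e^{-Nt^2/4}$. As $t$ is arbitrary, the lemma follows.
\end{dem}

\begin{lema}\label{lap}
Fix $L>0$. Uniformly in $k\le L\sqrt N$ and in $\si^1,\ldots,\si^k$,
$$
\log\be\,e^{-k\,\tr F(J+\beta P_k)}\le-\frac{\bar s^2k^2}2+o(N)(1+D_k).
$$
\end{lema}

\begin{dem}
{\it Study of the mean.} Let $H(A)=\be\,\tr F(J+\beta A)$. Let $\Pi$ be the orthogonal projection on a $k$-dimensional space containing $\si^1,\ldots,\si^k$. The matrix $P_k-\Pi$ is supported on this space, its trace is zero, and $\|P_k-\Pi\|_F^2=D_k$. By rotation invariance, $\nabla H(\Pi)$ is a multiple of the identity on this space. So (\ref{lip}) gives $H(P_k)\ge H(\Pi)-KD_k$. Moreover, if $e$ is a unit vector in the range of $\Pi$,
$$
H(\Pi)=H(0)+k\int_0^\beta\be\big[e\cdot F'(J+t\Pi)e\big]dt .
$$
Let $G_{\rm sc}(z)=\int(x-z)^{-1}d\msc(x)$. Since $\Pi$ has rank $o(N)$, the Schur complement formula shows that, for nonreal $z$ and in probability,
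$$
e\cdot(J+t\Pi-z)^{-1}e\longrightarrow\frac1{t-z-G_{\rm sc}(z)}=\int\frac{d\msc(x)}{(x-z)(1-tx+t^2)} .
$$
By (\ref{cheb}) and (\ref{eF}), it follows that $\be[e\cdot F'(J+t\Pi)e]\to\frac{\beta}{2(1-\beta t)}$. The integral of this limit over $[0,\beta]$ is $\bar s^2$. Thus
\begin{equation}\label{mean}
H(P_k)\ge\bar s^2k-KD_k-o(\sqrt N).
\end{equation}

{\it Study of the fluctuations.} Write $J=\sqrt{2/N}\,g$, where $g$ is a standard Gaussian vector for the Frobenius norm, and let $f(g)=\tr F(J)-H(0)$. Then $|\nabla f|\le K$, and $\nabla f$ is $K/N$-Lipschitz. The Gaussian covariance formula gives $\be[fe^{tf}]=t\,\be[Te^{tf}]$, where
$$
T(g)=\int_0^1\nabla f(g)\cdot\be'\nabla f\big(yg+\sqrt{1-y^2}\,g'\big)dy
$$
and $\be'$ integrates an independent copy $g'$ of $g$. The function $T$ is bounded by $K$ and $K/N$-Lipschitz, and $\be T={\rm Var}(f)$.

Let $\be_t$ be the expectation under the law tilted by $e^{tf}$. The relative entropy of this law is at most $t\,\be_tf=t^2\be_tT\le Kt^2$. So the Gaussian transportation inequality \cite{Le} gives $|\be_tT-\be T|\le K|t|/N$. Integrating $\be_tf=t\,\be_tT$ in $t$, we obtain
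$$
\log\be\,e^{tf}=\frac{t^2}2{\rm Var}(f)+O\big(|t|^3/N\big).
$$
By (\ref{lip}), $\tr F(J+\beta P_k)-\tr F(J)$ is a Lipschitz function of $g$, with squared constant at most $K(k+D_k)/N$. Apply H\"older's inequality with the exponent $p=1+N^{-1/4}$ and its conjugate $p'=1+N^{1/4}$. It gives
$$
\log\be\,e^{-k\,\tr F(J+\beta P_k)}\le-kH(P_k)+\frac{pk^2}2{\rm Var}(f)+\frac{Kp'k^2(k+D_k)}N .
$$
Since ${\rm Var}(f)\to\bar s^2$, the result follows from (\ref{mean}).
\end{dem}

\begin{dem}[ of Theorem \ref{teo3}]
{\it Lower bound.} Let $\delta$ and $a$ be as in Lemma \ref{plateau}, and fix an integer $n>(\kappa+\delta)/a$. We have $\lambda_n\le1+\sqrt{D_n}$ and $\lla D_n\rra=n(n-1)\chi_N/N$. So, for $N$ large, $\chi_N\le\chi+\ep$ implies $\lla\un_{\{\tau>n\}}\rra\ge1/2$. By (\ref{mom}),
$$
\bp(Y_N\ge aN,\ \chi_N\le\chi+\ep)=O(e^{-naN}).
$$
Hence $\bp(\chi_N>\chi+\ep)\ge\frac12e^{-(\kappa+\delta)N}$ for $N$ large.

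{\it Upper bound.} Fix $\theta\in(1,\beta^{-2})$ and $L,\delta>0$. Set
$$
n=\lfloor L\sqrt N\rfloor,\qquad E=\big\{|ND_n/n^2-\chi|>\ep/2\big\}.
$$
The variable $ND_n/n^2$ lies in $[0,N]$, and its Gibbs average is $(1-1/n)\chi_N$. So, for $N$ large, $|\chi_N-\chi|>\ep$ implies $\lla\un_E\rra\ge\ep/(4N)$. On $\{X_N\ge-\delta\sqrt N\}$ we thus have
\begin{equation}\label{dec}
\un_{\{|\chi_N-\chi|>\ep\}}\le\frac{4N}\ep e^{\delta LN}\Big(e^{nX_N}\lla\un_E\un_{\{\tau>n\}}\rra+\sum_{k\le n}e^{kX_N}\lla\un_{\{\tau=k\}}\rra\Big).
\end{equation}
By (\ref{repbar}) and Lemma \ref{lap}, for $k\le n$ and $f\ge0$ on $\ssn^k$,
\begin{equation}\label{Xmom}
\be\big[e^{kX_N}\lla f\rra\big]\le(1-\beta^2)^{k^2/4}e^{o(N)}\av\big[f\,e^{(\beta^2+o(1))ND_k/4}\big].
\end{equation}
Proposition \ref{stop}, with $b$ slightly larger than $\beta^2$, then gives
$$
\be\big[e^{kX_N}\lla\un_{\{\tau=k\}}\rra\big]\le\exp\big(-(B_\theta-\delta-\delta L^2)N+o(N)\big).
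$$
For the first term of (\ref{dec}), take a small $h>0$ and use
$$
\un_E\le\sum_\pm\exp\Big(\pm\frac h4(ND_n-\chi n^2)-\frac{h\ep n^2}8\Big).
$$
Apply (\ref{Xmom}), and then Proposition \ref{stop} with $b=\beta^2\pm h+h^2$ and with $h^2$ in place of $\delta$. Since $\log\frac{1-\beta^2}{1-b}=\pm h\chi+O(h^2)$, the terms containing $\chi$ cancel, and
$$
\be\big[e^{nX_N}\lla\un_E\un_{\{\tau>n\}}\rra\big]\le\exp\Big(-\Big(\frac{h\ep}8-O(h^2)\Big)n^2+o(N)\Big)\le e^{-c_0L^2N+o(N)}.
$$
Here $h$ and $c_0>0$ can be chosen depending only on $\beta$, $\theta$ and $\ep$. Choose $L$ with $c_0L^2>\kappa$. Then (\ref{dec}) and Lemma \ref{Xlow} give
$$
\limsup_{N\to\infty}\frac1N\log\bp(|\chi_N-\chi|>\ep)\le-B_\theta+\delta(1+L+L^2).
$$
Let $\delta\downarrow0$ and then $\theta\uparrow\beta^{-2}$.
\end{dem}

{\small
\begin{thebibliography}{99}

\bibitem{ALR} M. Aizenman, J. L. Lebowitz, D. Ruelle: Some rigorous results on the Sherrington-Kirkpatrick spin glass model. {\it Comm. Math. Phys.} 112 (1987), 3--20.

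\bibitem{AL} P. M. Aronow, P. Lopatto: Quantitative Parisi formulas and fluctuations in the Sherrington-Kirkpatrick model. arXiv:2609.09103.

\bibitem{BL} J. Baik, J. O. Lee: Fluctuations of the free energy of the spherical Sherrington-Kirkpatrick model. {\it J. Stat. Phys.} 165 (2016), 185--224.

\bibitem{BMRT} X. Bardina, D. M\'arquez-Carreras, C. Rovira, S. Tindel: Higher order expansions for the overlap of the SK model. arXiv:math/0211422.

\bibitem{BSS} J. Batson, D. A. Spielman, N. Srivastava: Twice-Ramanujan sparsifiers. {\it SIAM J. Comput.} 41 (2012), 1704--1721.

\bibitem{BDG} G. Ben Arous, A. Dembo, A. Guionnet: Aging of spherical spin glasses. {\it Probab. Theory Related Fields} 120 (2001), 1--67.

\bibitem{BN} F. Benaych-Georges, R. R. Nadakuditi: The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. {\it Adv. Math.} 227 (2011), 494--521.

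\bibitem{Bo} J. Boursier: Large deviations for the maximum of the generalized TAP free energy. arXiv:2607.29330.

\bibitem{BSXY} C. Brennecke, A. Schertzer, C. Xu, H.-T. Yau: The two point function of the SK model without external field at high temperature. {\it Probab. Math. Phys.} 5 (2024).

\bibitem{Ch} Y. Chen: Gaussian convexity principles for sharp moderate deviations of Gaussian maxima and critical SK free energy variance. arXiv:2607.21392.

\bibitem{CN} F. Comets, J. Neveu: The Sherrington-Kirkpatrick model of spin glasses and stochastic calculus: the high temperature case. {\it Comm. Math. Phys.} 166 (1995), 549--564.

\bibitem{CPSV} A. Crisanti, G. Paladin, H.-J. Sommers, A. Vulpiani: Replica trick and fluctuations in disordered systems. {\it J. Phys. I France} 2 (1992), 1325--1332.

\bibitem{DH} H. Du, B. Huang: Fluctuations of the Sherrington-Kirkpatrick free energy at critical temperature. arXiv:2607.02172.

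\bibitem{Eh} A. Ehrhard: Sym\'etrisation dans l'espace de Gauss. {\it Math. Scand.} 53 (1983), 281--301.

\bibitem{Jo} K. Johansson: On fluctuations of eigenvalues of random Hermitian matrices. {\it Duke Math. J.} 91 (1998), 151--204.

\bibitem{Le} M. Ledoux: {\it The Concentration of Measure Phenomenon}. Amer. Math. Soc., 2001.

\bibitem{OD} R. O'Donnell: {\it Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{PV} G. Paouris, P. Valettas: A Gaussian small deviation inequality for convex functions. {\it Ann. Probab.} 46 (2018), 1441--1454.

\bibitem{PRS} G. Parisi, F. Ritort, F. Slanina: Critical finite-size corrections for the Sherrington-Kirkpatrick spin glass. {\it J. Phys. A} 26 (1993), 247--259.

\bibitem{PR} G. Parisi, T. Rizzo: Phase diagram and large deviations in the free-energy of mean-field spin-glasses. arXiv:0811.1524.

\bibitem{Pei} Y. R. Pei: Upper deviations of the Sherrington-Kirkpatrick free energy: the fifth-order law and the onset of constrained Parisi measures. arXiv:2610.06480.

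\bibitem{SV} N. Srivastava, R. Vershynin: Covariance estimation for distributions with $2+\varepsilon$ moments. {\it Ann. Probab.} 41 (2013), 3081--3111.

\bibitem{Tbk} M. Talagrand: {\it Spin Glasses: A Challenge for Mathematicians}. Springer, 2003.

\bibitem{T07} M. Talagrand: Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis. {\it J. Stat. Phys.} 126 (2007), 837--894.

\end{thebibliography}
}

\end{document}
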